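\documentclass[a4paper,DIV=10,abstract=true,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\LL}{\mathcal{L}_{\mathrm L}}
\newcommand{\LD}{\mathcal{L}_{\mathrm D}}
\newcommand{\LRL}{\widetilde{\mathcal{L}}_{\mathrm L}}
\newcommand{\LRD}{\widetilde{\mathcal{L}}_{\mathrm D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sparse Computation of Reaction Coordinates:\\
A Short Proof of the Variance Estimate}
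\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reaction coordinates (RCs) of a Markov process can be selected by minimizing a
loss function due to Bittracher, Mollenhauer, Koltai and Sch\"utte. Their main
theorem concerns the Monte Carlo evaluation of this loss: for an
$\varepsilon$-lumpable process, the integrand has the same variance as a function
of the reduced variable, up to an error of order $\varepsilon$. We prove the
theorem in a few lines by observing that the integrand is an $L^1$-bounded
seminorm of a probability density, and hence a bounded function. The resulting
estimate has an explicit constant and no remainder term. An example shows that
the constant is optimal up to a factor of four.
\end{abstract}

\section{Introduction}

A stochastic process with many degrees of freedom can often be described, on long
time scales, by a few observables called \emph{reaction coordinates} (RCs).
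Bittracher, Mollenhauer, Koltai and Sch\"utte~\cite{BMKS} characterize optimal
RCs through a loss function. The loss of a candidate RC is the mean of a function
$f$ under the stationary measure $\mu$. Every evaluation of $f$ requires
simulations of the dynamics, so the cost of computing the loss is governed by
$\var_\mu(f)$.

Their main result, \cite[Theorem~5.1]{BMKS}, assumes that the process is
$\varepsilon$-lumpable with respect to some, possibly unknown, RC $\xi:\X\to\Z$.
It compares $f$ with a function $f_L$ on the low-dimensional space $\Z$, and
states that for some $C>0$
\begin{equation}
\label{eq:original}
\big|\var_\mu(f)-\var_\mu(f_L\circ\xi)\big|
\le 2(1+C^2)\,\|f_L\circ\xi\|_{L^1_\mu}\,\|\bar\pi\|_\infty\,\varepsilon
+\mathcal{O}(\varepsilon^2),
\end{equation}
where $\bar\pi$ is a marginal density of $\mu$. This article gives a simpler
proof, with the following features.

\paragraph{One inequality, used twice.}
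We write $f(x)=N(p(x,\cdot))$, where $p$ is the transition density and $N$ is a
seminorm with $N(u)\le B\|u\|_{L^1}$. Applied to a difference of densities, this
inequality shows that $f$ is close to $f_L\circ\xi$ in $L^1_\mu$. Applied to a
single density, it shows that $0\le f\le B$. The variance is Lipschitz with
respect to the $L^1_\mu$ norm on functions with values in $[0,B]$, which
completes the argument.

\paragraph{An explicit bound.}
When the effective transition densities are probability densities, the right-hand
side of~\eqref{eq:original} becomes $8\|\bar\pi\|_\infty^2\varepsilon/|\Z|$.
The upper bound on $\var_\mu(f)$, which is the half needed for sampling, does not
even require this normalization. We also obtain~\eqref{eq:original} in its
original form, with explicit $C$ and remainder, whenever its left-hand side is
finite.

\medskip
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting}
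fixes the setting. The proof is in Section~\ref{sec:variance}.
Section~\ref{sec:example} tests the constants and assumptions on a two-well
system, and Section~\ref{sec:discussion} concludes. Appendix~\ref{sec:variational}
expresses the variational principle of~\cite{BMKS} in terms of the same seminorm.

\section{Related work}
\label{sec:related}

\paragraph{Lumpability and RCs.}
Lumpability of finite Markov chains goes back to Kemeny and Snell~\cite{KS}. The
approximate, continuous notion of~\cite{BMKS} builds on transition
manifolds~\cite{TM} and on a sparse sampling method for large chains~\cite{BS}.
Later, Zhang, Guo and Wu~\cite{ZGW} optimized lumpability and decomposability by
flow matching, and Zhang and Sch\"utte~\cite{ZS} selected RCs by comparing the
effective dynamics with the full dynamics. These works use other loss functions.
We know of no earlier proof of~\eqref{eq:original} apart from the original one.

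\paragraph{The original proof.}
Our numbering and comments refer to the arXiv version of~\cite{BMKS}; we have not
compared the journal version. The proof there first estimates
$\|f-f_L\circ\xi\|_{L^1_\mu}$ by a chain of fourfold integrals (Lemma~B.1). It
then treats the second moments and the squared means separately. For the second
moments it uses the Cauchy--Schwarz inequality and then returns to $L^1_\mu$
through
\begin{equation}
\label{eq:reverse}
\|f\pm f_L\circ\xi\|_{L^2_\mu}\le C_0\,\|f\pm f_L\circ\xi\|_{L^1_\mu}.
\end{equation}
The reason given for~\eqref{eq:reverse} is the inclusion
$L^2_\mu\subset L^1_\mu$, which yields only the opposite inequality. A constant
$C_0$ does exist for any two given square-integrable functions, but it depends on
them, and its behavior as $\varepsilon\to0$ is left open.

The $L^1_\mu$ estimate, and the use of the triangle inequality and the coarea
formula to obtain it, are due to~\cite{BMKS}. We rederive it from the seminorm
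bound. Our contribution is the observation that the same bound controls $f$
pointwise, so that Theorem~\ref{thm:main} needs neither the splitting into
moments nor Cauchy--Schwarz nor~\eqref{eq:reverse}.

\paragraph{Covariance inequalities.}
It is standard to bound a covariance by the range of one variable times an $L^1$
norm of the other. Sharp inequalities of this type, which refine that of Gr\"uss,
are given by Cerone and Dragomir~\cite{CD}. The elementary case needed here is
proved below.

\section{Lumpability and the loss function}
\label{sec:setting}

This section collects the required definitions from~\cite{BMKS}.

\subsection{The dynamics}

Consider a Markov process on $\X\subset\R^n$ whose stationary probability measure
$\mu$ has a density $\pi>0$. Fix a lag time $\tau$ and let $p(x,y)$ be the
transition density at that time, so that $\|p(x,\cdot)\|_{L^1}=1$. Here $L^1$
refers to Lebesgue measure on $\X$. All kernels are jointly measurable, and
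\[
\|k\|_\K:=\int_\X\|k(x,\cdot)\|_{L^1}\,d\mu(x).
\]
Let $\Z\subset\R^r$, $r<n$, be a domain of finite Lebesgue measure $|\Z|$.

\begin{definition}[Lumpability]
The system is \emph{$\varepsilon$-lumpable} with respect to a measurable map
$\xi:\X\to\Z$ and an \emph{effective density} $p_L:\Z\times\X\to\R$ if
\begin{equation}
\label{eq:L}
\tag{L}
\frac1{|\Z|}\big\|p(\ast,\cdot)-p_L(\xi(\ast),\cdot)\big\|_\K\le\varepsilon .
\end{equation}
We call $p_L$ \emph{normalized} if every $p_L(z,\cdot)$ is a probability density.
\end{definition}

In~\cite{BMKS} the process is also reversible, and~\eqref{eq:L} is required at
all times $t\ge\tau$. The proof in Section~\ref{sec:variance} uses neither
assumption.

\subsection{Measures on level sets}

Fix a continuously differentiable \emph{candidate RC} $\vartheta:\X\to\Z$, which
need not be related to $\xi$, and put
$J:=\det(\nabla\vartheta^\intercal\nabla\vartheta)^{1/2}$. On the level sets
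$\Sigma_\vartheta(z):=\vartheta^{-1}(z)$ define
\[
d\mu_z:=\pi J^{-1}\,dH_{n-r},\qquad
\bar\pi(z):=\mu_z\big(\Sigma_\vartheta(z)\big),\qquad
A:=\|\bar\pi\|_\infty ,
\]
where $H_{n-r}$ is the Hausdorff measure. The coarea
formula~\cite[Section~3.4]{EG} states that
$\int_\X hJ\,dy=\int_\Z\int_{\Sigma_\vartheta(z)}h\,dH_{n-r}\,dz$ for measurable
$h\ge0$. In particular, $\{J=0\}$ is a null set in almost every level set, and we
set $J^{-1}:=0$ there. The choice $h=|u|J^{-1}$ gives
\begin{equation}
\label{eq:coarea}
\int_\Z\int\frac{|u|}{\pi}\,d\mu_z\,dz=\int_{\{J>0\}}|u|\,dy\le\|u\|_{L^1}.
\end{equation}
We assume $A<\infty$, as otherwise~\eqref{eq:original} provides no bound.

\begin{remark}
\label{rem:pibar}
The statement of \cite[Theorem~5.1]{BMKS} defines $\bar\pi$ by a surface integral
over the level sets of $\xi$. In its proof, $\bar\pi(z)$ is the $\mu_z$-mass of
the level set of $\vartheta$, as above. We follow the proof. For $A<\infty$
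nothing is lost, because replacing $A$ in~\eqref{eq:original} by another positive
number only changes $C$. For $A=\infty$ the version with $\xi$ can fail, see
Section~\ref{sec:assumptions}.
\end{remark}

\subsection{The Monte Carlo integrand}

For $u\in L^1$, let
\begin{equation}
\label{eq:N}
N(u):=\frac1{|\Z|}\int_\Z\iint
\left|\frac{u(y)}{\pi(y)}-\frac{u(y')}{\pi(y')}\right|
d\mu_z(y)\,d\mu_z(y')\,dz .
\end{equation}
In this notation, the functions compared in~\eqref{eq:original} are
\[
f(x):=N\big(p(x,\cdot)\big),\qquad
f_L(z):=N\big(p_L(z,\cdot)\big),\qquad
g:=f_L\circ\xi .
\]
Under~\eqref{eq:L} we have $p_L(\xi(x),\cdot)\in L^1$ for $\mu$-almost every $x$,
so $g$ is defined almost everywhere. The \emph{differential decomposability loss}
of $\vartheta$ is $\LRD(\vartheta):=\E_\mu[f]$. Its Monte Carlo estimate from $M$
independent samples of $\mu$ has mean squared error $\var_\mu(f)/M$.

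\section{Variance of the Monte Carlo integrand}
\label{sec:variance}

\subsection{The main estimate}

\begin{theorem}
\label{thm:main}
If~\eqref{eq:L} holds, then
\[
\var_\mu(f)-\var_\mu(f_L\circ\xi)\le\frac{8A^2}{|\Z|}\,\varepsilon .
\]
If $p_L$ is normalized, the same bound holds for
$|\var_\mu(f)-\var_\mu(f_L\circ\xi)|$.
\end{theorem}

\begin{proof}
Put $B:=2A/|\Z|$. Using $|a-b|\le|a|+|b|$ in~\eqref{eq:N}, and
then~\eqref{eq:coarea}, we find
\begin{equation}
\label{eq:bounded}
N(u)\le\frac2{|\Z|}\int_\Z\bar\pi(z)\int\frac{|u|}{\pi}\,d\mu_z\,dz
\le B\|u\|_{L^1}.
\end{equation}
As an integral of absolute values of linear expressions in $u$, the functional
$N$ is a seminorm, so $|N(u)-N(v)|\le N(u-v)\le B\|u-v\|_{L^1}$. Hence
$\|p(x,\cdot)\|_{L^1}=1$ and~\eqref{eq:L} give, respectively,
\begin{equation}
\label{eq:two}
0\le f\le B
\qquad\text{and}\qquad
\|f-g\|_{L^1_\mu}\le B|\Z|\varepsilon=2A\varepsilon .
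\end{equation}
In particular $|f-\E_\mu f|\le B$. Expanding the variance of $g=f-(f-g)$ now
yields
\[
\var_\mu(f)-\var_\mu(g)
=2\,\E_\mu\big[(f-\E_\mu f)(f-g)\big]-\var_\mu(f-g)
\le 2B\cdot2A\varepsilon=\frac{8A^2}{|\Z|}\,\varepsilon ,
\]
where both sides of the first equality are $-\infty$ if $g\notin L^2_\mu$. If
$p_L$ is normalized, then~\eqref{eq:bounded} also gives $0\le g\le B$, and we may
exchange $f$ and $g$.
\end{proof}

Thus $f$ is at most as hard to integrate as a function of $r$ variables, up to an
explicit error. Indeed, $\var_\mu(f_L\circ\xi)$ is the variance of $f_L$ under
the image measure $\mu\circ\xi^{-1}$ on $\Z$.

\subsection{The estimate in its original form}

As $f$ is bounded, the left-hand side of~\eqref{eq:original} is finite precisely
when $g\in L^2_\mu$. This is automatic for normalized $p_L$. Write
$\ell:=\max\{\|f\|_{L^1_\mu},\|g\|_{L^1_\mu}\}$. If $\ell=0$, both variances
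vanish and~\eqref{eq:original} holds for every $C$, so let $\ell>0$.

\begin{corollary}[{\cite[Theorem~5.1]{BMKS}}]
\label{cor:original}
If~\eqref{eq:L} holds and $f_L\circ\xi\in L^2_\mu$, there is a $C>0$ with
\[
\big|\var_\mu(f)-\var_\mu(f_L\circ\xi)\big|
\le 2C^2\|f_L\circ\xi\|_{L^1_\mu}A\,\varepsilon+4C^2A^2\varepsilon^2 .
\]
In particular, \eqref{eq:original} holds. For normalized $p_L$ one can take
$C^2=4A/(|\Z|\ell)$. In general one can take $C^2=2C_0^2$, for any $C_0$
satisfying~\eqref{eq:reverse}.
\end{corollary}

\begin{proof}
By~\eqref{eq:two}, $\ell\le\|g\|_{L^1_\mu}+2A\varepsilon$, so it suffices to
bound the left-hand side by $2C^2\ell A\varepsilon$. For the first choice of $C$,
this is Theorem~\ref{thm:main}. For the second, a finite $C_0$ exists because
$f\pm g\in L^2_\mu$, and
\[
|\var_\mu(f)-\var_\mu(g)|=|\cov_\mu(f+g,f-g)|
\le\|f+g\|_{L^2_\mu}\|f-g\|_{L^2_\mu}
\le C_0^2\cdot2\ell\cdot2A\varepsilon .\qedhere
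\]
\end{proof}

\begin{remark}
If $\LRD(\vartheta)>0$, the first constant may be enlarged to
$C^2=4A/(|\Z|\LRD(\vartheta))$, which does not involve $\xi$, $p_L$ or
$\varepsilon$. The second choice condenses the Cauchy--Schwarz argument
of~\cite{BMKS} and is needed only when $p_L$ is not normalized. Its factor $2$
comes from~\eqref{eq:two}. The proof of \cite[Lemma~B.1]{BMKS} produces the same
factor, although the statement of that lemma omits it.
\end{remark}

\begin{remark}
\label{rem:dimension}
In \cite[Remark~5.3]{BMKS} it is left open how the dimension $n$ affects the
variance through the level sets of $\vartheta$. By~\eqref{eq:two} and the usual
proof of Popoviciu's inequality,
\[
\var_\mu(f)\le\E_\mu\big[(f-B/2)^2\big]\le B^2/4=A^2/|\Z|^2 .
\]
The variance therefore stays bounded as $n\to\infty$ whenever $A/|\Z|$ does,
whether or not the system is lumpable.
\end{remark}

\section{Example: a two-well system}
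\label{sec:example}

This section is not needed for the proof. It shows that the constants have the
right order and that our assumptions cannot be dropped.

Let $\X=(0,1)^2$, $\pi\equiv1$, $\Z=(0,1)$ and $\xi(x)=x_1$. For $0<a<1/2$, let
$k(s,\cdot)$ be the uniform probability density on whichever of the wells $(0,a]$
and $(a,1)$ contains $s$. The kernels
\[
p^t(x,y):=e^{-t}k(x_1,y_1)+1-e^{-t},\qquad t>0,
\]
are symmetric and satisfy the Chapman--Kolmogorov equation. They describe jumps
between the two wells, with equilibration inside each well being instantaneous,
like that of the fast variables in the limit process of
\cite[Section~6.1]{BMKS}. Since only $z=x_1$ matters, we also write $p^t(z,y)$.
Put $\lambda:=e^{-\tau}$ and let $0<\eta<1$. Each effective density below
satisfies~\eqref{eq:L} at all times $t\ge\tau$.

\subsection{Size of the constants}

Take $\vartheta(x)=x_2$, so that $A=|\Z|=1$ and
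\begin{equation}
\label{eq:Nexample}
N(u)=\int_0^1\!\int_0^1\!\int_0^1|u(s,y_2)-u(s',y_2)|\,ds\,ds'\,dy_2 .
\end{equation}
Then $f=2\lambda(1-a)$ on the first well and $f=2\lambda a$ on the second.
Consequently,
\[
\E_\mu[f]=\|p^\tau-1\|_\K=4\lambda a(1-a),\qquad
\var_\mu(f)=\lambda(1-2a)^2\,\E_\mu[f].
\]
For the normalized density $p_L^t:=(1-\eta)p^t+\eta$ we have $g=(1-\eta)f$,
$\ell=\E_\mu[f]$ and $\varepsilon=\eta\ell$. Hence
\[
\var_\mu(f)-\var_\mu(g)=(2-\eta)\,\lambda(1-2a)^2\,\varepsilon .
\]
Letting $a,\eta,\tau\to0$ shows that the number $8$ in Theorem~\ref{thm:main}
cannot be replaced by anything below $2$. Letting only $\eta\to0$ shows
that~\eqref{eq:original} requires $1+C^2\ge\lambda(1-2a)^2/\ell$. As $\ell\to0$
for $a\to0$, no universal $C$ exists, and the factor $1/\ell$ in
Corollary~\ref{cor:original} is unavoidable.

\subsection{Necessity of the assumptions}
\label{sec:assumptions}

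\paragraph{Square integrability.}
Keep $\vartheta(x)=x_2$ and let $p_L^t(z,y):=(1+\eta z^{-1/2})\,p^t(z,y)$, which
is positive but not normalized. Then~\eqref{eq:L} holds with
$\varepsilon=2\eta$, while $g=(1+\eta x_1^{-1/2})f$ has infinite variance. So no
two-sided estimate follows from~\eqref{eq:L} alone.

\paragraph{The marginal density.}
Now take $\vartheta(x)=x_2^{3/2}$, for which $\bar\pi(z)=\frac23z^{-1/3}$ and
$A=\infty$. Formula~\eqref{eq:Nexample} acquires the weight
$w(y_2)=\frac23y_2^{-1/2}$. Define the normalized density
\[
p_L^t(z,y):=p^t(z,y)\,h(y_2),\qquad
h:=1-\eta+\eta^{-1}\mathbf{1}_{(0,\eta^2)} .
\]
Since $\|h-1\|_{L^1}\le2\eta$, condition~\eqref{eq:L} holds with
$\varepsilon=2\eta$. From $\int wh=(2-\eta)\int w$ we get $g=(2-\eta)f$, so
$\var_\mu(g)-\var_\mu(f)\to3\var_\mu(f)>0$ as $\eta\to0$. The marginal density of
$\xi$, however, is identically $1$. If it were used as $\bar\pi$,
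then~\eqref{eq:original} would fail for all constants independent of
$\varepsilon$. This confirms the reading in Remark~\ref{rem:pibar}.

\section{Discussion and outlook}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses only that $N$ is a seminorm dominated by
the $L^1$ norm. It therefore applies to every loss function that averages such a
seminorm of the transition densities. The bounds concern the absolute Monte Carlo
error for exactly known densities $p(x,\cdot)$. They do not address the cost of
estimating these densities or of integrating over the level sets, which may still
grow with the dimension.

\appendix

\section{The variational principle in terms of the seminorm}
\label{sec:variational}

The bound~\eqref{eq:bounded} also shortens the comparison of loss functions in
\cite[Section~4]{BMKS}. Besides $\LRD$, these are
\begin{align*}
\LL(\vartheta)&:=\frac1{|\Z|}\inf_{p_L\ge0}
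\|p(\ast,\cdot)-p_L(\vartheta(\ast),\cdot)\|_\K ,\\
\LD(\vartheta)&:=\frac1{|\Z|}\inf_{p_D\ge0}
\|p(\ast,\cdot)-p_D(\ast,\vartheta(\cdot))\pi(\cdot)\|_\K ,\\
\LRL(\vartheta)&:=\frac1{|\Z|}\int_\Z\iint
\|p(x,\cdot)-p(x',\cdot)\|_{L^1}\,d\mu_z(x)\,d\mu_z(x')\,dz .
\end{align*}

\begin{proposition}
Let $\pi(x)p(x,y)=\pi(y)p(y,x)$, and assume $J>0$ and $\bar\pi\ge m>0$ almost
everywhere. Then $\LL(\vartheta)=\LD(\vartheta)$,
$\LRL(\vartheta)=\LRD(\vartheta)$, and
\[
m\,\LD(\vartheta)\le\LRD(\vartheta)\le2A\,\LD(\vartheta).
\]
\end{proposition}

If the $\mu_z$ are probability measures, as in the proof of
\cite[Lemma~4.4]{BMKS}, one can take $m=A=1$ and recovers
\cite[Corollary~4.7]{BMKS}. The averaging used for the lower bound is taken from
that paper.

\begin{proof}
The kernel $q(x,y):=p(x,y)/\pi(y)$ is symmetric. The numbers $|\Z|\LL$ and
$|\Z|\LD$ are its $L^1_{\mu\times\mu}$ distances to the nonnegative functions of
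$(\vartheta(x),y)$ and of $(x,\vartheta(y))$, respectively, so they agree.
Symmetry also gives
$\|p(x,\cdot)-p(x',\cdot)\|_{L^1}=\|q(\cdot,x)-q(\cdot,x')\|_{L^1_\mu}$, and thus
$\LRL=\LRD$ by Tonelli's theorem.

The seminorm $N$ vanishes on $p_D(x,\vartheta(\cdot))\pi$. Hence
$f(x)\le B\|p(x,\cdot)-p_D(x,\vartheta(\cdot))\pi\|_{L^1}$
by~\eqref{eq:bounded}. Integrating in $x$ and taking the infimum over $p_D$
proves the upper bound.

For the lower bound, choose
$p_D(x,z):=\bar\pi(z)^{-1}\int q(x,y')\,d\mu_z(y')$. Then
\[
m\,|q(x,y)-p_D(x,z)|\le\int|q(x,y)-q(x,y')|\,d\mu_z(y').
\]
Integrate against $|\Z|^{-1}d\mu_z(y)\,dz\,d\mu(x)$. The right-hand side becomes
$\LRD(\vartheta)$. Since $J>0$ almost everywhere, \eqref{eq:coarea} is an
equality, and the left-hand side is at least $m\,\LD(\vartheta)$.
\end{proof}

\end{document}
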